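# Colliding Components and the Exact Rate of Doubly Decomposing Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates are determined for additive-multiplicative nonparametric regression (AMNR) on tensors of order at least three, whose rank $R\ge2$ does not exceed any mode dimension. The regression function is assumed to have $\beta$ derivatives in $L^p$, for an integer $\beta\ge1$ and $2\le p\le\infty$, on a bounded rotation-invariant domain of such tensors. The domain reaches boundary points at which up to $\nu$ CP components collide along a curve, and it avoids all other degeneracies. We show that the collisions raise the effective smoothness from $\beta$ to
$$s=\beta+\sum_{j=2}^{\nu}(\beta+1-j/p)_+ .$$
For $p=2$, this is $2\beta$ when $\nu=2$ and $\beta^2+3\beta/2$ when $\nu\ge2\beta+1$. For two random designs, we prove upper and lower bounds in the empirical norm that match, including their logarithmic factors.

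## 1 Introduction

*Tensor regression* predicts a scalar from an array. We observe independent pairs $(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^{I_1\times\dots\times I_K}$ and
$$Y_i=f(X_i)+u_i,\tag{1}$$
where $u_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$. A linear model for $f$ can have a large bias. An unrestricted model with $\beta$ derivatives has a slow rate, governed by the dimension $\prod_kI_k$.

Imaizumi and Hayashi [9] proposed AMNR as a compromise. It splits the input into rank-one components, and it applies a sum of $M^*$ products of local functions to each component. For $f$ of this form, with finite $M^*$ and with Sobolev smoothness $\beta$ on the tensor domain, they give the squared-error rate
$$n^{-2\beta/(2\beta+\max_kI_k)}.\tag{2}$$
This is the usual rate for one $\beta$-smooth local function, so it looks unimprovable.

However, smoothness of $f$ and smoothness of the local functions are different conditions. When $K\ge3$, two components can approach each other while their weights diverge and their sum stays bounded [6]. At distance $\delta$, the weights have order $1/\delta$, and the tensor depends smoothly on $\delta^2$. One derivative with respect to the tensor then involves two more derivatives of the local functions. Collisions of more components involve more derivatives, but they occupy less volume. A Sobolev norm balances these two effects.

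In this paper we compute that balance exactly. Let $K\ge3$ and $2\le R\le\min_kI_k$, and let the domain be *regular of order $\nu$* (Definition 1). For the designs in Assumption 1 and the empirical loss used in [9], we prove the following.

- With finite $M^*$, the minimax rate is $n^{-2s/(2s+\max_kI_k-1)}$ times an explicit power of $\log n$.
- Without collisions ($\nu=1$), we have $s=\beta$, so (2) can be improved only by replacing $I_k$ with $I_k-1$. With collisions, $s\ge2\beta$, and the improvement in $\beta$ can be quadratic.
- With no restriction on $M^*$, the same formula holds with dimension $\sum_k(I_k-1)$. This rate can still be faster than (2).

## 2 AMNR on Rank-$R$ Tensors

Fix $K\ge3$ and $2\le R\le\min_kI_k$. Let $\mathcal S$ be the product of the unit spheres of $\mathbb R^{I_1},\dots,\mathbb R^{I_K}$, with its uniform probability measure. Let $G=\prod_kO(I_k)$. We write $\mathcal T$ for the set of tensors
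$$X=\sum_{r=1}^R\lambda_r\,x_r^{(1)}\otimes\dots\otimes x_r^{(K)},\qquad \lambda_r>0,\quad x_r=(x_r^{(k)})_k\in\mathcal S,\tag{3}$$
whose $R$ factors are linearly independent in every mode. By Kruskal's theorem [11], the summands are unique. The set $\mathcal T$ is an orbit of $\prod_kGL(I_k)$, so it is a smooth submanifold of the tensor space. It inherits a metric and a volume, and $G$ acts on it by isometries.

### 2.1 The Model

Call $g\in L^2(\mathcal S)$ *admissible* if it is unchanged when two of its arguments change sign. This is the condition for
$$f_g(X)=\sum_{r=1}^R\lambda_r\,g(x_r)\tag{4}$$
to be independent of the signs chosen in (3). Call $g$ *odd* if it is odd in each argument. We say that $g$ has rank at most $M^*$ if
$$g(x)=\sum_{m=1}^{M^*}\prod_{k=1}^K g_m^{(k)}(x^{(k)})$$
with square-integrable local functions $g_m^{(k)}$. Then (4) is the AMNR model of [9]. The value $M^*=\infty$ means that the rank is unrestricted.

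For an open set $\mathcal X\subset\mathcal T$, define the norm of the Sobolev space $W^{b,p}(\mathcal X)$ by
$$\|f\|_{b,p}=\|D_bf\|_{L^p(\mathcal X)},\qquad D_bf=\Big(\sum_{i\le b}|\nabla^if|^2\Big)^{1/2},$$
where $\nabla$ is the weak covariant derivative. For an integer $\beta\ge1$ and $2\le p\le\infty$, our function class is
$$\mathcal F_{M^*}=\{f_g:\ g\text{ admissible of rank at most }M^*,\ \|f_g\|_{\beta,p}\le1\}.$$
No smoothness is assumed of $g$.

### 2.2 Regular Domains

The following parametrization describes collisions. A *parameter* $(P,A)$ consists of a monic real polynomial $P$ of degree $R$ and matrices $A_k\in\mathbb R^{I_k\times R}$ of rank $R$. Put $a_k(t)=A_k(1,t,\dots,t^{R-1})^\top$. For a monic polynomial $Q$ and a polynomial $h$, let $[Q]h$ be the sum of the residues of $h/Q$. This is the divided difference of $h$ at the roots of $Q$. Define the polynomial map
$$\Theta(P,A)=[P](a_1\otimes\dots\otimes a_K).$$
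If $P$ has distinct real roots $t_1,\dots,t_R$, then
$$\Theta(P,A)=\sum_{r=1}^R\frac{a_1(t_r)\otimes\dots\otimes a_K(t_r)}{P'(t_r)}\in\mathcal T.\tag{5}$$
By Lagrange interpolation, every tensor in $\mathcal T$ has this form. When roots merge, the corresponding components collide and their weights diverge. For a set $U$ of parameters, let $U^+$ be the subset on which $P$ has distinct real roots.

**Definition 1 (Regular Domain).** An open $G$-invariant set $\mathcal X\subset\mathcal T$ is *regular of order* $\nu\in\{1,\dots,R\}$ if both of the following hold.

1. $\mathcal X\subset\Theta(\mathcal C)$ for a compact set $\mathcal C$ of parameters whose polynomials have only real roots, each of multiplicity at most $\nu$.
2. Some parameter whose polynomial has only real roots, one of them of multiplicity $\nu$, has a neighborhood $U$ with $\Theta(U^+)\subset\mathcal X$.

Regular domains have finite volume. Section 6 gives examples, including an increasing family of order $R$ that exhausts $\mathcal T$.

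**Remark.** Regular domains stay away from tensors at which factors merge in only some modes. Continuity at those tensors would destroy the model. To see this, suppose that $g$ is continuous and that $f_g$ extends continuously to the closure of $\mathcal T$. Taking limits in (4) gives $f_g(X+X')=f_g(X)+f_g(X')$ for all rank-one $X,X'$. Choose $X,X'$ that differ in one factor only. Then $f_g$ is additive in each factor of a rank-one tensor, so it is multilinear there. By (4), $f_g$ is linear.

## 3 Truncated Least Squares Estimator

### 3.1 Truncation of the degree

For $\ell=(\ell_1,\dots,\ell_K)$, let $\mathcal H_\ell\subset L^2(\mathcal S)$ be the tensor product of the spaces of spherical harmonics of degrees $\ell_k$. Let $g_\ell$ be the projection of $g$ on $\mathcal H_\ell$, and put $|\ell|=2+\max_k\ell_k$.

For admissible $g$, the component $g_\ell$ vanishes unless the $\ell_k$ are all odd or all even. We call such indices *odd* and *even*, and we consider no others.

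Let $\mathcal G_L$ be the set of admissible $g$ of rank at most $M^*$ with $g_\ell=0$ for $|\ell|>L$. Truncation to $|\ell|\le L$ acts on each local function separately, so it does not increase the rank.

### 3.2 Estimation method

- **Step 1.** Compute the decomposition (3) of every $X_i$.
- **Step 2.** Choose $\hat g\in\mathcal G_L$ for which $\sum_i(Y_i-f_{\hat g}(X_i))^2$ is within $1$ of its infimum.
- **Step 3.** Return $\hat f_n=f_{\hat g}$.

For $M^*=\infty$, this is linear least squares. For finite $M^*$, we make no claim about its computational cost.

## 4 Theoretical Analysis

Throughout, $\mathcal X$ is regular of order $\nu$. For an integer $b\ge0$, with the convention $1/\infty=0$, put
$$s(b,p)=b+\sum_{j=2}^{\nu}\Big(b+1-\frac jp\Big)_+,\qquad w_{b,p}(L)=L^{s(b,p)}(\log L)^{\kappa(b,p)/p}.$$
Here $\kappa(b,p)=1$ if $p(b+1)\in\{2,\dots,\nu\}$, and $\kappa(b,p)=0$ otherwise. The symbol $\asymp$ denotes equality up to constants that depend only on the domain, the design, $\sigma$ and the fixed indices. All proofs are in the appendices.

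### 4.1 Smoothness of the Local Functions

For $p=2$, we identify the model completely.

**Theorem 1 (Gain of smoothness).** *If $\nu\ge2$, $g$ is admissible and $f_g\in L^2(\mathcal X)$, then $g$ is odd. For every odd $g$, and for every admissible $g$ when $\nu=1$,*
$$\|f_g\|_{b,2}^2\asymp\sum_\ell w_{b,2}(|\ell|)^2\,\|g_\ell\|_2^2\qquad(b=0,1,2,\dots).$$
*In particular, one side is finite if and only if the other is.*

Thus $\beta$ derivatives of $f_g$ correspond to $s(\beta,2)$ derivatives of $g$, with an extra logarithmic weight when $\nu\ge2\beta+2$. The case $b=0$ also matters: $w_{0,2}(L)^2=\log L$ when $\nu\ge2$, so collisions slightly enlarge the loss.

### 4.2 Estimation with Finite $M^*$

**Assumption 1 (Design).** One of the following holds.

- **(V)** $X_i$ has a density with respect to volume on $\mathcal X$ that is bounded above and away from zero.
- **(F)** $X_i$ is generated by (3). The points $x_1,\dots,x_R$ are independent and uniform on $\mathcal S$, and they are independent of the bounded positive weights $(\lambda_r)_r$.

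Under (F), the data need not lie in $\mathcal X$. The function is given by (4) on all of $\mathcal T$, and $\mathcal X$ only specifies where it is smooth.

Let $\kappa_0=1$ under (V) with $\nu\ge2$, and let $\kappa_0=0$ otherwise. Write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, and set
$$s=s(\beta,p),\qquad\theta=\kappa_0-\frac{2\kappa(\beta,p)}p,\qquad \mathcal R_n(d)=n^{-2s/(2s+d)}(\log n)^{\theta d/(2s+d)}.$$

**Theorem 2 (Minimax rate).** *Let $\mathcal X$ be regular of order $\nu$, and let Assumption 1 hold. Let $1\le M^*<\infty$ and $d=\max_kI_k-1$. As $n\to\infty$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_{M^*}}E\|\tilde f-f\|_n^2\asymp\mathcal R_n(d),$$
*where the infimum is over all estimators. The estimator of Section 3 attains this rate with $L\asymp(n(\log n)^\theta)^{1/(2s+d)}$.*

The case (F) shows that the gain does not require collisions to be observed. In that case the upper bound also holds if smoothness is imposed on any larger domain, since the class then shrinks.

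### 4.3 Estimation with Infinite $M^*$

**Theorem 3.** *The statement of Theorem 2 holds for $M^*=\infty$ with $d=\sum_k(I_k-1)$.*

No decay of the terms of $g$ is assumed here. Comparing exponents gives the following consequence.

**Corollary 1.** *In Theorem 3, let $I_1=\dots=I_K$. If $s\ge K\beta$, then the minimax rate over $\mathcal F_\infty$ is polynomially faster than (2). This holds when $p=2$, $\beta\ge K-1$ and $\nu\ge2\beta+1$. It also holds when $p=\infty$ and $\nu\ge K$.*

In these cases, the decomposition of the input alone gives a better rate than the one previously stated for both decompositions together.

## 5 Related Work

### 5.1 Nonparametric Tensor Regression

The closest work is [9]. Its Theorem 1 gives (2), and its Theorem 2 gives a slower rate for infinite $M^*$ under a decay condition. Both use only $\beta$ derivatives of the local functions.

Kanagawa et al. [10] and Suzuki et al. [14] obtained minimax optimal estimators for sums of products of functions in given kernel spaces. Schmidt-Hieber [13] treated sums of products with neural networks. In these works, smoothness is imposed on the factors and each input supplies one argument per factor, so collisions play no role.

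Other models apply nonlinear functions to tensor entries [8, 19] or use low-rank network architectures [4].

| Result | Smoothness in the rate | Dimension in the rate | Matching lower bound |
|---|---|---|---|
| [9], finite $M^*$ | $\beta$ | $\max_kI_k$ | not proved there |
| Theorem 2 | $s$ | $\max_kI_k-1$ | yes |
| Theorem 3 | $s$ | $\sum_k(I_k-1)$ | yes |

*Table 1: Rates for an AMNR function with $\beta$ derivatives on the tensor domain.*

### 5.2 Degeneracy of CP Decomposition

De Silva and Lim [6] classified the limits of rank-two tensors of order three. The tensors $\Theta(P,A)$ are multiplication tensors of the algebras $\mathbb R[t]/(P)$, and their role in border rank is well known; see [3].

Beltrán, Breiding and Vannieuwenhoven [2] showed that the expected condition number of CP decomposition is infinite for most ranks, under a Gaussian density with respect to volume. Our designs (V) and (F) follow their distinction between random tensors and random decompositions.

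### 5.3 Other studies

It is classical that derivatives are lost when a symmetric function of roots is written as a function of coefficients; see Whitney [18], Glaeser [7] and Barbançon [1]. The factor $\nu$ in $s(\beta,\infty)=\nu\beta+\nu-1$ is an instance of this phenomenon. Parusiński and Rainer [12] study the Sobolev regularity of the roots themselves. We have not found the exponent $s(\beta,p)$ for finite $p$, or its consequences for regression, in earlier work.

## 6 Examples

### 6.1 Domains of Every Order

Take a parameter with real roots whose largest multiplicity is $\nu$, and a small neighborhood $U$ of it. The $G$-orbit of $\Theta(U^+)$ is regular of order $\nu$. It is open by Lemma 2 below.

Next, for $0<\eta<1$, take all parameters with distinct roots in $(-1,1)$ and with the singular values of every $A_k$ in $(\eta,1/\eta)$. Their image is regular of order $R$, and it increases to $\mathcal T$ as $\eta\downarrow0$.

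| $s(\beta,2)$ | $\nu=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\beta=1$ | 1 | 2 | 2.5 | 2.5 | 2.5 | 2.5 | 2.5 |
| $\beta=2$ | 2 | 4 | 5.5 | 6.5 | 7 | 7 | 7 |
| $\beta=3$ | 3 | 6 | 8.5 | 10.5 | 12 | 13 | 13.5 |

*Table 2: Effective smoothness for $p=2$. It saturates at $\beta^2+3\beta/2$.*

### 6.2 Rank-Two Data

Let $K=3$, $R=2$ and $0<\eta<1/\sqrt3$. Consider the rank-two tensors of Frobenius norm less than $1$ whose three unfoldings all have second singular value greater than $\eta$. We check that this domain is regular of order $2$.

After a rotation, each such tensor lies in $\mathbb R^{2\times2\times2}$. By [6, Theorem 1.1], a limit of these tensors is either in $\mathcal T$ or of the form
$$y_1\otimes x_2\otimes x_3+x_1\otimes y_2\otimes x_3+x_1\otimes x_2\otimes y_3=\Theta(t^2,A),$$
with each pair $x_k,y_k$ independent. In this format, $\Theta$ is an open map by Lemma 2. Compactness then gives condition 1. For condition 2, take orthonormal pairs $x_k,y_k$ and multiply the displayed tensor by a number in $(\eta,1/\sqrt3)$.

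The simulations of [9] include $10\times10\times10$ tensors with $R=2$ and $\beta=1$, where (2) is $n^{-1/6}$. For these values and the domain above, with $p=2$ and finite $M^*$, the minimax rate is $n^{-4/13}$ under (F). It is $n^{-4/13}(\log n)^{9/13}$ under (V).

## 7 Conclusion and Discussion

We have found the minimax rate of AMNR on regular domains of tensors of order at least three. The instability of CP decomposition restricts which local functions produce a smooth regression function, and this restriction makes estimation faster.

The gain comes from assuming that $f$ itself is smooth, as in the main text of [9]. It does not apply if one assumes only that the local functions have $\beta$ derivatives. Our results are also limited to integer $\beta$, invariant regular domains and the empirical norm. The exact rate on domains that reach other degenerate tensors, such as the intersection of $\mathcal T$ with a ball about the origin, remains open.

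## Appendix A. Proof of Theorem 1

Constants $c,C>0$ may change from line to line. They never depend on $\ell$, $L$ or $n$. Functions may take values in a Hilbert space, whose norm is written $|\cdot|$.

### A.1 Divided differences

For a polynomial $h$, the number $[Q]h$ is the coefficient of $t^{\deg Q-1}$ in the remainder of $h$ modulo $Q$. Hence $(v,v')\mapsto[Q](vv')$ is nondegenerate on $\mathbb R[t]/(Q)$.

If $Q$ has only real roots, then $[Q]h$ is defined for all smooth $h$. We use the following standard facts [5].

- **(D1)** With $q=\deg Q-1$, the value $q!\,[Q]h$ is an average of $h^{(q)}$ over the convex hull of the roots.
- **(D2)** If $Q_1,Q_2$ are coprime, then $[Q_1Q_2]h=[Q_1](h/Q_2)+[Q_2](h/Q_1)$.
- **(D3)** If $P_e$ is the coefficient of $t^e$ in $P$, then $\partial_{P_e}[P^i]h=-i\,[P^{i+1}](t^eh)$.

For polynomial $h$, (D3) follows from the residue formula. When $P$ has distinct real roots, it extends to smooth $h$, because both sides involve only finitely many derivatives of $h$ at the roots.

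**Lemma 1.** *Let $Q=\prod_{i=1}^N(t-y_i)$ with real $y_i$. Suppose that $|h^{(q)}|\le L^q$ for $q<N$ on an interval containing all $y_i$. Then*
$$|[Q]h|\le C_NL^{-1}\sum_i\prod_j\big(|y_i-y_j|+1/L\big)^{-1}.$$

*Proof.* Split the nodes into clusters at every gap longer than $1/L$. Let $Q_B$ be the factor of $Q$ belonging to a cluster $B$. By (D2), $[Q]h=\sum_B[Q_B](hQ_B/Q)$.

Fix $i\in B$. The hull of $B$ has length at most $N/L$. On this hull, $|t-y_j|\asymp|y_i-y_j|+1/L$ for $j\notin B$. Leibniz's rule and (D1) therefore bound the term for $B$ by
$$CL^{|B|-1}\prod_{j\notin B}(|y_i-y_j|+1/L)^{-1}.$$
Finally, $|y_i-y_j|+1/L\asymp1/L$ for $j\in B$. ∎

### A.2 Coordinates near a collision

Put $d_\Sigma=\sum_k(I_k-1)$.

**Lemma 2.** *We have $\Theta(P,A)\in\mathcal T$ if and only if $P$ has $R$ distinct real roots. At every parameter, the differential of $\Theta$ has rank $\dim\mathcal T=R(d_\Sigma+1)$.*

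*Proof.* Both claims are invariant under $\prod_kGL(I_k)$. We may therefore take each $A_k$ to be the identity matrix stacked on zeros. Then $X=\Theta(P,A)$ is the multilinear form
$$X(v_1,\dots,v_K)=[P](v_1\cdots v_K)$$
on polynomials of degree less than $R$. Each unfolding of $X$ has rank $R$.

One direction of the first claim is (5). Conversely, let $X\in\mathcal T$. Its factors span the column spaces of its unfoldings, so they lie in $\mathbb R^R$. The bilinear forms $X(\cdot,\cdot,1,1,\dots,1)$ and $X(\cdot,\cdot,t,1,\dots,1)$ then have matrices
$$F_1E_0F_2^\top\quad\text{and}\quad F_1E_1F_2^\top,$$
with $F_1,F_2$ invertible and $E_0,E_1$ real diagonal. The first matrix is invertible. Its inverse times the second is diagonalizable over $\mathbb R$, and it represents multiplication by $t$ on $\mathbb R[t]/(P)$. The minimal polynomial of that operator is $P$. So $P$ has distinct real roots.

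By (3), $\dim\mathcal T\le R(d_\Sigma+1)$. The rank of $d\Theta$ is at most $\dim\mathcal T$ on an open set of parameters. Since $\Theta$ is polynomial, the same is true everywhere. There are $R(d_\Sigma+1)+KR$ parameters, so it remains to show that $\ker d\Theta$ has dimension at most $KR$.

Let $(\dot P,\dot A)$ lie in the kernel. Consider the entries whose $k$th index exceeds $R$ and whose other indices do not. Since the $k$th unfolding has rank $R$, these entries show that the last $I_k-R$ rows of $\dot A_k$ vanish. The remaining rows define linear maps $B_k$ on polynomials of degree less than $R$, and
$$\sum_k[P]\big(v_1\cdots(B_kv_k)\cdots v_K\big)=[P^2](\dot Pv_1\cdots v_K).\tag{6}$$
Impose the $KR$ linear conditions $B_1t=0$ and $B_k1=0$ for $k<K$. We show that they force the kernel vector to vanish.

For $k\ge2$, choose $k'\notin\{1,k\}$. Evaluate (6) at $(v_1,v_k,v_{k'})=(t,v,v')$ and at $(1,tv,v')$, where $\deg v\le R-2$ and all other arguments equal $1$. Subtracting gives
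$$[P]\big((tB_kv-B_k(tv))\,v'\big)=0\quad\text{for all }v'.$$
Thus $B_k$ is multiplication by $B_k1$ modulo $P$. In particular, $B_k=0$ for $2\le k<K$. Since $B_2=0$, the same argument with modes $1$ and $2$ exchanged gives $B_1=0$.

With $z=B_K1$, equation (6) now reads
$$[P^2]\big((zP-\dot P)\,v_1\cdots v_K\big)=0.$$
The products $v_1\cdots v_K$ span all polynomials of degree at most $K(R-1)$, and $K(R-1)\ge2R-1$. Hence $P^2$ divides $zP-\dot P$. Comparing degrees gives $z=0$ and $\dot P=0$. ∎

By the constant rank theorem, every parameter has arbitrarily small neighborhoods $U$, each diffeomorphic to a product of two balls, on which $\Theta(y,z)=\iota(y)$ for an embedding $\iota$. We call these neighborhoods *charts*, and we take all the maps to be smooth up to the boundary.

By Lemma 2, membership in $U^+$ depends only on $y$. The metric induced by $\iota$ is smooth and nondegenerate on the closed ball. Consequently, for smooth $\Phi$ and nonnegative $F$ on $\mathcal T$,
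$$(D_b\Phi)\circ\Theta\asymp\sum_{|\alpha|\le b}|\partial^\alpha_{P,A}(\Phi\circ\Theta)|\ \text{ on }U^+,\qquad \int_{\Theta(U^+)}F\asymp\int_{U^+}F\circ\Theta\;dP\,dA.\tag{7}$$
In terms of the ordered roots,
$$dP=V(t)\,dt_1\cdots dt_R,\qquad V(t)=\prod_{r<r'}|t_r-t_{r'}|.$$

For a smooth admissible $\phi$, put
$$x(t)=\big(a_k(t)/|a_k(t)|\big)_k,\qquad\rho(t)=\prod_k|a_k(t)|,\qquad h(t)=\rho(t)\,\phi(x(t)).$$
Equation (5) gives
$$f_\phi\circ\Theta=\sum_r\frac{h(t_r)}{P'(t_r)}=[P]h\quad\text{for odd }\phi.\tag{8}$$
If $\phi$ is even in each argument, the first equality holds with $|P'(t_r)|$ in the denominators.

The vectors $a_k(t)$ and $a_k'(t)$ are linearly independent. So $\rho$ and every speed $|\dot x^{(k)}|$ are bounded above and away from zero on compact sets of $(t,A)$.

### A.3 Harmonic features

Let $n_\ell=\dim\mathcal H_\ell$, and let $\pi_\ell$ be the action of $G$ on $\mathcal H_\ell$. Define $Z_\ell(x)\in\mathcal H_\ell$ by
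$$g(x)=\sqrt{n_\ell}\,\langle g,Z_\ell(x)\rangle\qquad(g\in\mathcal H_\ell).$$
Then $|Z_\ell(x)|=1$ and $Z_\ell(\gamma x)=\pi_\ell(\gamma)Z_\ell(x)$ for $\gamma\in G$. Put
$$\Psi_\ell(X)=\sum_r\lambda_rZ_\ell(x_r).$$

**Lemma 3.** *For each $q$, we have $|\nabla^qZ_\ell|\le C|\ell|^q$. For $h=\rho\,Z_\ell(x(\cdot))$ and all large $|\ell|$, we have $|h^{(q)}(t)|\asymp|\ell|^q$, uniformly on compact sets of $(t,A)$.*

*Proof.* Restricted to a one-parameter rotation group with generator $\Omega$, a function in $\mathcal H_\ell$ has frequencies at most $C|\ell|\|\Omega\|$. Hence $\|d\pi_\ell(\Omega)\|\le C|\ell|\|\Omega\|$. Writing $x$ locally as $\gamma(x)x_0$ with smooth $\gamma$ proves the upper bounds.

Now write $x(t)=\gamma(t)x(t_0)$ with $\gamma(t_0)$ the identity. Put $\Gamma=d\pi_\ell(\dot\gamma(t_0))$ and $Z=Z_\ell(x(t_0))$. Then
$$h^{(q)}(t_0)=\rho(t_0)\,\Gamma^qZ+O(|\ell|^{q-1}).$$
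The operator $\Gamma$ is skew-symmetric and $|Z|=1$. The spectral theorem and Jensen's inequality give $|\Gamma^qZ|\ge|\Gamma Z|^q$. Differentiating the addition formula for spherical harmonics gives
$$|\Gamma Z|^2=\sum_k|\dot x^{(k)}(t_0)|^2\,\frac{\ell_k(\ell_k+I_k-2)}{I_k-1}.$$
This is at least $c|\ell|^2$ for large $|\ell|$. ∎

**Lemma 4.** *Let $g$ be admissible, and let $d\gamma$ be Haar probability measure on $G$. Then*
$$\int_GD_bf_g(\gamma X)^2\,d\gamma=\sum_\ell\|g_\ell\|_2^2\,D_b\Psi_\ell(X)^2.\tag{9}$$
*This holds for every $X$ if $b=0$. It holds for almost every $X\in\mathcal X$ if $b\ge1$ and $f_g\in W^{b,2}(\mathcal X)$.*

*Proof.* First let $g$ have finitely many nonzero components. Then
$$f_g(\gamma X)=\sum_\ell\sqrt{n_\ell}\,\langle g_\ell,\pi_\ell(\gamma)\Psi_\ell(X)\rangle.$$
The representations $\pi_\ell$ are absolutely irreducible and pairwise inequivalent, and $\gamma$ is an isometry of $\mathcal T$. Differentiating in $X$ and applying Schur orthogonality gives (9).

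For $b=0$, the left side is at most $(\sum_r\lambda_r)^2\|g\|_2^2$. So (9) extends to every $g$ by continuity.

For $b\ge1$, the group $G$ acts unitarily on $W^{b,2}(\mathcal X)$. Its isotypic projections, which are averages against characters, send $f_g$ to $f_{g_\ell}$. By Bessel's inequality, $\sum_\ell f_{g_\ell}$ converges in $W^{b,2}(\mathcal X)$. The limit is $f_g$ by the case $b=0$. The left sides of (9) for the partial sums therefore converge in $L^1(\mathcal X)$, while the right sides increase. ∎

### A.4 The cost of a collision

**Lemma 5.** *Let $b\ge0$ and $L\ge2$. Let $\phi$ be smooth and admissible, and let it be odd if $\nu\ge2$. If $|\nabla^q\phi|\le L^q$ for $q\le R(b+1)$, then*
$$\|f_\phi\|_{b,p}\le Cw_{b,p}(L).$$

*Proof.* Cover $\mathcal C$ by finitely many charts. Choose them so small that, in each chart, the real roots stay in fixed, separated intervals of length at most $1$, with at most $\nu$ roots in each interval. By Lemma 2, the sets $\Theta(U^+)$ cover $\mathcal X$.

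If $\nu=1$, the weights and factors are smooth on the closure of each chart. The bound $CL^b$ follows at once.

Let $\nu\ge2$. By (8) and (D3), a derivative of $f_\phi\circ\Theta$ of order at most $b$ is a constant multiple of $[P^{i+1}](t^e\partial_A^\alpha h)$, where $i+|\alpha|\le b$. Lemma 1 bounds it by
$$CL^{b}\sum_r\prod_{r'\ne r}\big(|t_r-t_{r'}|+1/L\big)^{-(b+1)}.\tag{10}$$
This is at most $CL^{b+(\nu-1)(b+1)}$, which settles $p=\infty$.

For $p<\infty$, fix $r$. Let $\delta_2\le\dots\le\delta_J$ be the distances from $t_r$ to the other roots in its interval, so that $J\le\nu$. The root at distance $\delta_j$ is within $2\delta_j$ of $t_r$ and of each of the $j-2$ closer roots. Hence
$$V(t)\le C\prod_{j=2}^J\delta_j^{\,j-1}.$$
Integrate the $p$th power of the $r$th term of (10) against $V(t)\,dt$, and drop the ordering of the $\delta_j$. The result is at most
$$CL^{pb}\prod_{j=2}^{J}\int_0^1\frac{\delta^{j-1}\,d\delta}{(\delta+1/L)^{p(b+1)}}.$$
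The $j$th integral has order $L^{p(b+1)-j}$ if $j<p(b+1)$. It has order $\log L$ if $j=p(b+1)$, and order $1$ otherwise. The whole expression is therefore at most $Cw_{b,p}(L)^p$, and (7) completes the proof. ∎

In the next two lemmas, $\ell$ is odd when $\nu\ge2$, unless stated otherwise. It is odd or even when $\nu=1$.

We also use a consequence of condition 2 in Definition 1. For every $j\le\nu$, we can perturb its polynomial to have one root of multiplicity $j$, with all other roots real and simple. A small chart $U$ around the perturbed parameter still satisfies $\Theta(U^+)\subset\mathcal X$.

**Lemma 6.** *For $b\ge1$ and large $L$,*
$$\Big\|\min_{L\le|\ell|\le2L}D_b\Psi_\ell\Big\|_{L^p(\mathcal X)}\ge c\,w_{b,p}(L).$$

*Proof.* If $\nu=1$, the roots are smooth coordinates on a chart. By (8),
$$\partial_{t_1}^b(\Psi_\ell\circ\Theta)=\pm h^{(b)}(t_1)/P'(t_1)+O(L^{b-1}),$$
and Lemma 3 gives the claim.

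Let $\nu\ge2$, and write $\kappa=\kappa(b,p)$. Let $J$ be the largest integer such that $J\le\nu$ and $J<p(b+1)$. Then $J\ge2$ and $J+\kappa\le\nu$. With $q=J(b+1)-1$,
$$s(b,p)=q-\frac{(J-1)(J+2)}{2p}.\tag{11}$$

Work in a chart around a root of multiplicity $J+\kappa$, with all other roots simple. For small fixed $\epsilon>0$ and $\delta_0>0$, consider the following configurations.

- The gaps $t_j-t_{j-1}$, for $2\le j\le J$, lie in $[\epsilon/(2L),\epsilon/L]$.
- If $\kappa=1$, the gap $\delta=t_{J+1}-t_J$ lies in $[1/(\epsilon L),\delta_0]$. If $\kappa=0$, we set $\delta=1$.
- The root $t_1$, the remaining roots and $A$ range over fixed small boxes.

For large $L$, we have $L\delta\ge1/\epsilon$ in both cases. Put $Q_1=\prod_{j\le J}(t-t_j)^{b+1}$ and $Q_2=P^{b+1}/Q_1$. By (D3) and (D2),
$$\frac{(-1)^b}{b!}\,\partial_{P_0}^b(\Psi_\ell\circ\Theta)=[Q_1](h/Q_2)+[Q_2](h/Q_1).$$

On $[t_1,t_J]$, we have $|Q_2|\asymp\delta^{b+1}$. Each derivative that falls on $1/Q_2$ costs at most a factor $C/\delta\le C\epsilon L$. The interval has length at most $C\epsilon/L$, and $|h^{(q+1)}|\le CL^{q+1}$. Thus (D1) gives
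$$[Q_1](h/Q_2)=\frac{h^{(q)}(t_1)+O(\epsilon L^q)}{q!\,Q_2(t_1)}.$$

The distinct roots of $Q_2$ are separated from one another, and they are at distance at least $c\delta$ from those of $Q_1$. By (D2) and (D1),
$$|[Q_2](h/Q_1)|\le CL^b\delta^{-J(b+1)}=CL^q\delta^{-(b+1)}(L\delta)^{-(J-1)(b+1)}\le C\epsilon L^q\delta^{-(b+1)}.$$
The constants in these two estimates do not depend on $\epsilon$. Fix $\epsilon$ small. Lemma 3 and (7) then give
$$D_b\Psi_\ell\ge cL^q\delta^{-(b+1)}$$
on all these configurations, simultaneously for $L\le|\ell|\le2L$. By (11), this settles $p=\infty$.

Let $p<\infty$. The $J-1$ small gaps occupy volume of order $L^{-(J-1)}$, and $V(t)\asymp L^{-J(J-1)/2}\delta^J$. So the integral of $L^{pq}\delta^{-p(b+1)}V(t)$ has order $L^{p\,s(b,p)}$ if $\kappa=0$. If $\kappa=1$, then $p(b+1)=J+1$, and there is the additional factor
$$\int_{1/(\epsilon L)}^{\delta_0}\frac{d\delta}{\delta}\asymp\log L.$$
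Apply (7) to conclude. ∎

Let $\Lambda(X)=\sum_r\lambda_r$. This function is $G$-invariant.

**Lemma 7.** *There are constants $C_0,T_0$ such that, whenever $|\ell|\ge T\ge T_0$,*
$$\int_{\mathcal X}\mathbf 1\{\Lambda\le C_0T\}\,|\Psi_\ell|^2\ge c\,w_{0,2}(T)^2.$$
*If $\nu\ge2$ and $\ell$ is even, then $\int_{\mathcal X}|\Psi_\ell|^2=\infty$.*

*Proof.* Let $\nu\ge2$. Use a chart around a double root, with all other roots simple, and put $\delta=t_2-t_1$. There $V(t)\asymp\delta$ and $\Lambda\asymp1/\delta$.

Regard $\Psi_\ell$ as a function of $\delta$, with $A$ and all roots other than $t_2$ fixed. Write $L=|\ell|$. For odd $\ell$ and $\delta\ge1/L$, (8) gives
$$\partial_\delta\Psi_\ell=\frac{h'(t_2)}{P'(t_2)}+O(\delta^{-2}),\qquad|\partial_\delta^2\Psi_\ell|\le CL^2/\delta.$$
If $C_1$ is large and $\delta\ge C_1/T$, then $|\partial_\delta\Psi_\ell|\ge cL/\delta$ by Lemma 3. Taylor's formula with step $c_1/L$, for a small fixed $c_1$, now gives
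$$|\Psi_\ell(\delta+c_1/L)-\Psi_\ell(\delta)|\ge c/\delta.$$
Hence $|\Psi_\ell(\delta)|^2+|\Psi_\ell(\delta+c_1/L)|^2\ge c/\delta^2$. Integrate against $\delta\,d\delta$ over $[C_1/T,\delta_0]$, and then over the other coordinates. This gives the lower bound $c\log T$, on a region where $\Lambda\le C_0T$.

If $\nu=1$, the same argument applies with $\delta$ in a fixed interval away from zero. It gives a positive constant, as required.

Finally, let $\nu\ge2$ and let $\ell$ be even. The two colliding terms now have the same sign. So $\delta\,\Psi_\ell$ tends to a nonzero multiple of $h(t_1)$ as $\delta\to0$. Since $h(t_1)\ne0$, the integral $\int|\Psi_\ell|^2\delta\,d\delta$ diverges. ∎

*Proof of Theorem 1.* Integrating (9) over the invariant set $\mathcal X$ gives
$$\|f_g\|_{b,2}^2=\sum_\ell\|g_\ell\|_2^2\,\|\Psi_\ell\|_{b,2}^2.$$
With $b=0$, the last part of Lemma 7 shows that the even components must vanish when $\nu\ge2$.

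For the remaining indices, Lemmas 3 and 5 give $\|\Psi_\ell\|_{b,2}\le Cw_{b,2}(|\ell|)$. The reverse inequality for large $|\ell|$ is Lemma 6 when $b\ge1$, and Lemma 7 when $b=0$. Each of the finitely many other $\Psi_\ell$ is not identically zero on $\mathcal X$, because a small change of $\lambda_1$ alone changes it.

Conversely, suppose that the series in the theorem is finite. Then $\sum_\ell f_{g_\ell}$ converges in $W^{b,2}(\mathcal X)$, and its limit is $f_g$ by the case $b=0$. ∎

## Appendix B. Proof of Theorems 2 and 3

Take $d$ and $L$ as in the theorems. Then
$$\frac{(\log L)^{\kappa_0}}{w_{\beta,p}(L)^2}=L^{-2s}(\log L)^\theta\asymp\frac{L^d}n\asymp\mathcal R_n(d).\tag{12}$$

### B.1 Upper bound

*Bias.* Let $f_g\in\mathcal F_{M^*}$. Since $\mathcal X$ has finite volume, $f_g\in W^{\beta,2}(\mathcal X)$. In particular, $g$ is odd if $\nu\ge2$. By (9) and Jensen's inequality, for almost every $X\in\mathcal X$,
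$$\Big(\sum_{T\le|\ell|\le2T}\|g_\ell\|_2^2\Big)^{1/2}\min_{T\le|\ell|\le2T}D_\beta\Psi_\ell(X)\le\big\|\gamma\mapsto D_\beta f_g(\gamma X)\big\|_{L^p(G)}.$$
By invariance, the right side has $L^p(\mathcal X)$ norm at most $1$. For large $T$, Lemma 6 therefore gives
$$\sum_{T\le|\ell|\le2T}\|g_\ell\|_2^2\le Cw_{\beta,p}(T)^{-2}.$$

Let $g^L\in\mathcal G_L$ be the truncation of $g$. We have
$$E\|f_g-f_{g^L}\|_n^2\le C\sum_{|\ell|>L}(\log|\ell|)^{\kappa_0}\|g_\ell\|_2^2.$$
Under (V), this is Theorem 1 with $b=0$. Under (F), it follows from the Cauchy–Schwarz inequality. Summing over dyadic $T$ and using (12) bounds the right side by $C\mathcal R_n(d)$.

*Variance.* Condition on the design. Spherical polynomials of degree at most $L$ on the $k$th sphere form a space of dimension at most $CL^{I_k-1}$. Hence the differences of the vectors $(f_{g'}(X_i))_{i\le n}$, for $g'\in\mathcal G_L$, lie in the image of a polynomial map of degree at most $K$ in $N\le CL^d$ variables. For $M^*=\infty$, this map is linear. Let $\mathcal U$ be the set of nonzero differences, normalized to unit length.

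We use Warren's theorem [17]: $H\ge N$ real polynomials of degree at most $K$ in $N$ variables take at most $(4eKH/N)^N$ sign vectors in $\{\pm1\}^H$.

Suppose that $\mathcal U$ contains $\mathcal N$ points at mutual distance at least $\epsilon$, where $\epsilon\le1$. Draw
$$H=N+\lceil2\pi\epsilon^{-1}\log\mathcal N\rceil$$
independent uniform hyperplanes through the origin. A given pair of points is separated by none of them with probability at most $(1-\epsilon/\pi)^H\le\mathcal N^{-2}$. So some choice of hyperplanes gives the points distinct sign vectors in $\{\pm1\}^H$. By Warren's theorem, $y=N^{-1}\log\mathcal N$ satisfies
$$y\le\log\big(4eK(2+2\pi y/\epsilon)\big).$$
Thus $\log\mathcal N\le CN\log(2/\epsilon)$.

Put $W=\sup_{v\in\mathcal U}\langle u,v\rangle$, where $u=(u_i)_i$ is the noise vector. Dudley's entropy integral and Gaussian concentration [16] give $EW^2\le C\sigma^2N$.

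Let $\mu,\mu_L,\hat\mu$ be the vectors of values of $f_g,f_{g^L},\hat f_n$ at the design points. The definition of $\hat f_n$ gives
$$|\hat\mu-\mu|^2\le|\mu_L-\mu|^2+2W|\hat\mu-\mu_L|+1.$$
Therefore $|\hat\mu-\mu|^2\le C(|\mu_L-\mu|^2+W^2+1)$. Divide by $n$, take expectations and apply (12). This proves $E\|\hat f_n-f_g\|_n^2\le C\mathcal R_n(d)$.

### B.2 Lower bound

*Construction.* If $M^*=\infty$, let $\mathcal S_0=\mathcal S$. Otherwise, let $\mathcal S_0$ be the sphere of a largest mode $k'$. In both cases, $\dim\mathcal S_0=d$.

Choose a coordinate cube in $\mathcal S_0$ whose images under sign changes of the arguments are disjoint. Place in it $N\asymp L^d$ disjoint translates of a fixed smooth bump, rescaled to width $1/L$. Extend each bump to be odd in every argument, and call the results $\psi_1,\dots,\psi_N$.

Put $\varphi_i=L^{-2}\Delta\psi_i$, where $\Delta$ is the Laplace–Beltrami operator of $\mathcal S_0$. If $M^*<\infty$, multiply $\varphi_i$ by the product of the first coordinates of the $x^{(k)}$, $k\ne k'$. In that case every linear combination of the $\varphi_i$ has rank at most one.

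The $\varphi_i$ are odd and have disjoint supports. They satisfy
$$|\nabla^q\varphi_i|\le C_qL^q,\qquad\|\varphi_i\|_2^2\asymp1/N.$$
The lower bound on the norm follows from $\|\nabla\psi_i\|_2^2\le\|\psi_i\|_2\|\Delta\psi_i\|_2$.

On indices with $|\ell|<\sqrt L$, the eigenvalues of $-\Delta$ are at most $CL$. So every linear combination $g$ of the $\varphi_i$ satisfies
$$\sum_{|\ell|<\sqrt L}\|g_\ell\|_2^2\le CL^{-2}\|g\|_2^2.\tag{13}$$

For $\omega\in\{0,1\}^N$, set
$$g_\omega=\tau\sum_i\omega_i\varphi_i,\qquad\tau=\epsilon/w_{\beta,p}(L).$$
By Lemma 5, $f_{g_\omega}\in\mathcal F_{M^*}$ if $\epsilon$ is a small enough constant. By the Varshamov–Gilbert bound [15], we may keep at least $2^{N/8}$ vectors $\omega$ at mutual Hamming distance at least $N/8$. Put $\zeta^2=\tau^2(\log L)^{\kappa_0}$. By (12), $\zeta^2\asymp\epsilon^2N/n$. The constants below do not depend on $\epsilon$.

*Separation.* Let $g$ be the difference of two distinct retained functions. Then $\|g\|_2\asymp\tau$ and $\sup|g|\le C\tau$. We claim that, for large $L$,
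$$c\zeta^2\le E\big[f_g(X)^2\,\mathbf 1\{\Lambda(X)\le C_0\sqrt L\}\big]\le Ef_g(X)^2\le C\zeta^2.\tag{14}$$

Under (V), the upper bound is Lemma 5 with $(b,p)=(0,2)$. The lower bound follows from (9) with $b=0$, the invariance of $\Lambda$, inequality (13), and Lemma 7 with $T=\sqrt L$.

Under (F), the indicator equals $1$ for large $L$. Since $g$ is odd, it has mean zero, and so $Ef_g(X)^2=\|g\|_2^2\,E\sum_r\lambda_r^2$. This proves (14).

The truncated variable in (14) is at most $C\tau^2L$. The multiplicative Chernoff bound therefore gives
$$\Pr\big(\|f_g\|_n^2<c\zeta^2/2\big)\le\exp(-c'n/L).$$
There are at most $4^N$ pairs, and $n/(LN)\asymp L^{2s-1}(\log L)^{-\theta}\to\infty$. With probability tending to one, all retained functions are thus at mutual empirical distance at least $c\zeta$.

*Testing.* By (14), the Kullback–Leibler divergence between any two of the data distributions is at most $Cn\zeta^2/\sigma^2\le C'\epsilon^2N$. Fix $\epsilon$ small. Fano's inequality [15] shows that, for large $n$, every procedure for identifying a uniformly chosen retained $\omega$ errs with probability at least $1/2$.

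Given an estimator $\tilde f$, apply this to the procedure that returns the retained function closest to $\tilde f$ in $\|\cdot\|_n$. On the separation event, an error forces $\|\tilde f-f_{g_\omega}\|_n\ge c\zeta/2$. Hence
$$\sup_{f\in\mathcal F_{M^*}}E\|\tilde f-f\|_n^2\ge\Big(\frac12-o(1)\Big)\frac{c^2\zeta^2}4.$$
By (12), the right side is at least a positive constant times $\mathcal R_n(d)$. This completes the proofs of Theorems 2 and 3. ∎
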